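\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,mathtools,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}

\begin{document}
\allowdisplaybreaks
\title[Empirical rates for relaxations of the PRW distance]{The optimal empirical convergence rate for polynomial-size semidefinite relaxations of the projection robust Wasserstein distance}
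\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The subspace robust Wasserstein distance is a semidefinite relaxation of the $k$-dimensional projection robust 2-Wasserstein distance. For measures with $q$-th moment at most one ($q>2$) on a separable infinite-dimensional Hilbert space, Vasan showed that its worst-case empirical rate is $\sqrt{\min\{k,\log n\}/\log n}$, up to a factor $\sqrt{\log\log n}$. We determine how much can be gained by changing the relaxation. Among all upper bounds on the projection robust distance whose sublevel sets, on each finite set of points, have semidefinite lifts of polynomial size, the best worst-case rate is of order $\min\{k,\log n\}/\log n$. The lower bound uses no complexity-theoretic hypothesis.
\end{abstract}
\keywords{subspace robust Wasserstein distance; empirical measure; convergence rate; semidefinite extension complexity}
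\subjclass[2020]{60B10, 62R20, 90C22, 68Q17}
\maketitle

\section{Introduction}
\subsection{Background}
A distance between probability measures is useful for data when it can be computed and when samples of moderate size approximate their population in it. Let $\mu$ be a probability measure on a separable Hilbert space $\cH$, and let $\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}$, where the $X_i$ are independent with law $\mu$. The \textbf{2-Wasserstein distance}
\[
W_2(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\left(\int\|x-y\|^2\,d\pi(x,y)\right)^{1/2},
\]
where $\Pi(\mu,\nu)$ is the set of couplings, meets the first requirement but fails the second in high dimension. Paty and Cuturi \cite{Paty} studied two alternatives. Write $P_E$ for the orthogonal projection onto a subspace $E$. The \textbf{projection robust Wasserstein (PRW) distance} is
\[
PRW_k(\mu,\nu):=\sup_{\dim E=k}W_2\big((P_E)_\#\mu,(P_E)_\#\nu\big).
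\]
For $k=1$ and measures on the unit ball, it has the dimension-free empirical rate $n^{-1/4}$ \cite{March,WBX}, but computing it is NP-hard \cite{WBX}. The \textbf{subspace robust Wasserstein (SRW) distance} is
\[
S_k(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\ \sup_{\dim E=k}\left(\int\|P_E(x-y)\|^2\,d\pi(x,y)\right)^{1/2}.
\]
It satisfies $PRW_k\le S_k\le W_2$, and on $N$ points it is given by a semidefinite program of size $O(N^2)$. Its empirical rate was recently estimated by Vasan \cite[Theorem 1.1]{Vasan}. If $\dim\cH=\infty$, $q>2$, and $\cP_q$ is the set of probability measures with $\int\|x\|^q\,d\mu\le1$, then
\begin{equation}\label{vasan}
c\sqrt{\frac{\min\{k,\log n\}}{\log n}}\le\sup_{\mu\in\cP_q}\big(\E S_k^2(\mu,\mu_n)\big)^{1/2}\le C_q\sqrt{\frac{\min\{k,\log n\}\log\log n}{\log n}}.
\end{equation}
Thus relaxing the PRW distance turns a polynomial rate into a logarithmic one. This leaves open how much of the loss is due to the particular choice of $S_k$, and how much every relaxation must suffer.

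The closest earlier result is by Niles-Weed and Rigollet \cite[Section 8]{NR}. They consider measures on $\R^d$ that differ only along a hidden low-dimensional subspace. They show that statistical query algorithms need exponentially many queries, or exponential precision, to estimate the distance to accuracy $1/\mathrm{poly}(d)$. This suggests a logarithmic barrier, but it does not apply to semidefinite programs. Lower bounds for general semidefinite programs were obtained for constraint satisfaction problems by Lee, Raghavendra and Steurer \cite{LRS}. Exponential bounds have recently been proved for the matching polytope \cite{OpenAI} and for constraint satisfaction \cite{KL}. We are not aware of such a result for the sample complexity of a transport distance.

\subsection{Contribution}
We show that the best rate for a semidefinite relaxation of polynomial size is the \emph{square} of the lower bound in \eqref{vasan}. We construct a relaxation $R_k$ with $PRW_k\le R_k\le S_k$, still of size $O(N^2)$, whose rate is $\min\{k,\log n\}/\log n$. We then prove that no relaxation of polynomial size does better, beyond a constant factor depending on the degree of the polynomial. The two bounds match for all $k$ and $n$. The lower bound assumes no symmetry of the program and no hardness conjecture.

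\subsection{Main result}
A set $K\subset\R^p$ has a \textbf{semidefinite lift of size $M$} if it is an affine image of the intersection of an affine subspace with the cone of positive semidefinite $M\times M$ matrices. For a finite set $\cX\subset\cH$, we view the set $\cP(\cX)$ of probability measures on $\cX$ as a simplex in $\R^{\cX}$. Let $\cP_2(\cH)$ be the set of probability measures with finite second moment.

We denote by $\cD_{k,a}$ the class of all functions $D:\cP_2(\cH)\times\cP_2(\cH)\to[0,\infty]$ such that:
\begin{itemize}
\item $D\ge PRW_k$;
\item for each nonempty finite $\cX\subset\cH$ and each $\epsilon>0$, the set
\[
\{(\mu,\nu)\in\cP(\cX)^2:D(\mu,\nu)\le\epsilon\}
\]
has a semidefinite lift of size at most $(2|\cX|)^a$.
\end{itemize}
The lift may depend arbitrarily on $\cX$ and $\epsilon$, and $D$ need not be a metric. Both $W_2$ and $S_k$ belong to $\cD_{k,4}$ (see Section \ref{partII} for $S_k$).

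\begin{theorem}\label{main}
Let $\cH$ be a real separable infinite-dimensional Hilbert space. Let $k\in\mathbb N$, $q>2$, $a\ge4$ and $n\ge3$. Then
\[
\frac{c}{\sqrt{a\log a}}\cdot\frac{\min\{k,\log n\}}{\log n}\le\inf_{D\in\cD_{k,a}}\ \sup_{\mu\in\cP_q}\big(\E D^2(\mu,\mu_n)\big)^{1/2}\le C_q\frac{\min\{k,\log n\}}{\log n},
\]
with a universal $c>0$ and a constant $C_q$ determined by $q$. The upper bound holds for a single $R_k\in\cD_{k,4}$, which satisfies $R_k\le S_k$ and depends on neither $n$ nor $q$. The lower bound holds already for finitely supported measures on the unit sphere.
\end{theorem}

\begin{remark}
In this model one program must serve all pairs of measures on a given set $\cX$, as it does for $W_2$ and $S_k$. The theorem makes no claim about arbitrary polynomial-time algorithms. We have not optimized the constants, and our value of $c$ is very small.
\end{remark}

\begin{remark}
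We do not claim that $R_k$ satisfies the triangle inequality. For measures on the unit ball, the optimal rate is also attained by an explicit metric; see Remark \ref{metric}.
\end{remark}

\subsection{Some definitions and notations}
\begin{itemize}
\item $[m]=\{1,\dots,m\}$. For $z\in\{\pm1\}^V$ and $I\subset V$, we write $z^I=\prod_{v\in I}z_v$. Vectors of $\mathbb F_2^k$ are identified with subsets of $[k]$, and $d_H$ is the \textbf{Hamming distance}.
\item $A\succeq0$ means that $A$ is real, symmetric and positive semidefinite. In that case its \textbf{Frobenius norm} satisfies $\fro A\le\Tr A$.
\item For $\|x\|\le1$, the \textbf{feature map} is
\[
\Phi(x):=\big(2^{-(j+1)/2}x^{\otimes j}\big)_{j\ge0}\in\bigoplus_{j\ge0}\cH^{\otimes j}.
\]
Thus $\langle\Phi(x),\Phi(y)\rangle=(2-\langle x,y\rangle)^{-1}$ and $\|\Phi(x)\|\le1$.
\item $\cQ:=\{\mu\in\cP_2(\cH):\int\|x\|^2\,d\mu\le2\}$. It contains $\cP_q$.
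\item If $D(\mu,\mu_n)$ is not measurable, $\E$ means outer expectation. The constants $c,C,C_q$ may change from line to line.
\end{itemize}

\subsection{Idea of Proof of Theorem \ref{main}}
\begin{itemize}
\item \textbf{Upper bound.} Between any two Kantorovich potentials on a $k$-dimensional ball we insert, with error $O(k^2/L^2)$, a function of bandwidth $O(L)$. For $L\ge k$, this function is a linear functional of $\Phi(x)$ of norm $e^{O(L)}$, whatever the subspace. Hence $PRW_k\le Ck/\log(C/\Delta)$ for a kernel distance $\Delta$. Since $\Delta(\mu,\mu_n)$ decays polynomially, combining this inequality with the SRW program gives the rate $k/\log n$.

\item \textbf{Lower bound.} We use sparse sign vectors $x$ with $k$ blocks and $s\asymp(\log n)/k$ nonzero entries per block. Each sign pattern $w$ determines a $k$-dimensional subspace, and the projection of $x$ onto it determines $k$ parities. The distance from these parities to a linear code gives a Kantorovich potential. If, for some $w$, the parities of all sample points were codewords, then $PRW_k(\mu,\mu_n)$ would be at least of order $1/s$. We show that a small semidefinite program cannot rule this out. The code is what produces the sharp dependence on $k$: a typical point must change a constant fraction of its $k$ parities to reach it.
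\end{itemize}

\subsection{Organization of this paper}
\begin{itemize}
\item Section \ref{prelim} collects the analytic, semidefinite and combinatorial tools.
\item Section \ref{upper} constructs $R_k$ and bounds its rate.
\item Section \ref{lower} contains the lower bound.
\item Section \ref{refine} treats larger programs, two samples, and spectral decay.
\end{itemize}

\section{Some useful preliminary results}\label{prelim}

\subsection{A smoothing kernel}
The first lemma combines two known ideas. Smoothing at scale $k/L$ is the mechanism of the multivariate Jackson theorem \cite{NS}. The map $\Phi$ was used in \cite{SSS} to represent smooth functions of one linear form, with norm exponential in the Lipschitz constant. We need $k$ linear forms and explicit dependence on $k$.

\begin{lemma}\label{kernel}
Let $L\ge k$. There is an even probability density $\rho$ on $\R^k$, with $\int\|t\|^2\rho(t)\,dt\le5k^2/(2L^2)$, that has the following property. For each bounded measurable $g:\R^k\to\R$ there is $H\in\bigoplus_j(\R^k)^{\otimes j}$ such that
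\[
(g*\rho)(x)=\langle H,\Phi(x)\rangle\quad(\|x\|\le1),\qquad\|H\|\le\tfrac32e^{7L}\|g\|_\infty.
\]
\end{lemma}

\begin{proof}
Let $\psi(\xi)$ be the positive multiple of $(1-\|\xi\|^2/L^2)_+$ with $\int\psi^2=1$, and put
\[
\Psi(z)=(2\pi)^{-k/2}\int\psi(\xi)e^{i\xi\cdot z}\,d\xi,\qquad z\in\mathbb C^k.
\]
On $\R^k$ the function $\Psi$ is real and even. By Plancherel's theorem, $\rho:=\Psi^2$ is a probability density, and
\[
\int\|t\|^2\rho(t)\,dt=\int\|\nabla\psi\|^2=\frac{4\int_0^1r^{k+1}\,dr}{L^2\int_0^1(1-r^2)^2r^{k-1}\,dr}=\frac{k(k+4)}{2L^2}\le\frac{5k^2}{2L^2}.
\]
Plancherel's theorem also shows that $z\mapsto\Psi(z-\cdot)$ is an entire $L^2(\R^k)$-valued map, with norm at most $e^{L\|z\|}$. Therefore $h(z)=\int g(t)\Psi(z-t)^2\,dt$ is an entire extension of $g*\rho$, and $|h(z)|\le e^{2L\|z\|}\|g\|_\infty$.

Expand $h=\sum_jh_j$ into homogeneous polynomials $h_j(z)=\sum_{|\alpha|=j}c_\alpha z^\alpha$; the coefficients are real. Cauchy's estimate for $\zeta\mapsto h(\zeta z)$ on $|\zeta|=3$ gives $|h_j(z)|\le3^{-j}e^{6L}\|g\|_\infty$ on the unit sphere of $\mathbb C^k$. On this sphere the monomials are orthogonal, and $|z^\alpha|^2$ has mean $(k-1)!\,\alpha!/(k-1+|\alpha|)!$ \cite[Section 1.4]{Rudin}. So the symmetric tensor $H_j$ with $h_j(x)=\langle H_j,x^{\otimes j}\rangle$ satisfies
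\[
\|H_j\|^2=\sum_{|\alpha|=j}\frac{\alpha!}{j!}c_\alpha^2\le\binom{k+j-1}{j}\sup_{\|z\|=1}|h_j(z)|^2\le2^{k+j-1}9^{-j}e^{12L}\|g\|_\infty^2.
\]
Take $H=(2^{(j+1)/2}H_j)_j$. Then $\|H\|^2\le\frac95\,2^ke^{12L}\|g\|_\infty^2$, and $2^k\le e^{2L}$.
\end{proof}

\subsection{Some results on semidefinite lifts}
The next lemma is the factorization theorem for lifts \cite{GPT}, with a normalization suited to random points.

\begin{lemma}\label{factor}
Let $K$ have a semidefinite lift of size $M$. Let $(\ell_w)$ be a finite family of affine functions with $0\le\ell_w\le2$ on $K$. Let $p$ be a random point with finitely many values and $\mathbb P(p\in K)>0$. Then there are nonrandom matrices $Y_w\succeq0$ and a random matrix $A(p)\succeq0$ such that
\[
\ell_w(p)=\Tr\big(A(p)Y_w\big)\ \text{ if }p\in K,\qquad\fro{Y_w}\le2,\qquad\E\fro{A(p)}\le M+1.
\]
\end{lemma}

\begin{proof}
Write $K=\{\mathcal A(X):X\in\mathcal V,\ X\succeq0\}$, with $\mathcal A$ and $\mathcal V$ affine. Passing to the smallest face of the cone that contains all feasible $X$, we may assume that $\mathcal V$ contains a positive definite matrix. Strong duality then gives $Y_w'\succeq0$ such that
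\[
\ell_w(\mathcal A(X))=\Tr(XY_w')+\inf\nolimits_K\ell_w,\qquad X\in\mathcal V.
\]
Put $Y_w=Y'_w\oplus\inf_K\ell_w$. For $p\in K$, put $A(p)=X(p)\oplus1$, where $X(p)$ is a feasible preimage of $p$. Otherwise put $A(p)=0$. This gives the required identity.

The range of $\bar A=\E A(p)$ contains that of $A(p)$ for each value of $p$ of positive probability. Compress all matrices to this range. Then replace $A(p)$ by $\bar A^{-1/2}A(p)\bar A^{-1/2}$ and $Y_w$ by $\bar A^{1/2}Y_w\bar A^{1/2}$. The identity is preserved, and now $\E A(p)$ is an identity matrix. Hence $\E\Tr A(p)\le M+1$ and $\Tr Y_w=\E[\ell_w(p)\mathbf 1_{p\in K}]\le2$.
\end{proof}

Averaging the matrices $Y_w$ over most coordinates of $w$ makes them close to sums of squares of low degree. This principle comes from \cite{LRS}. The form below is a variant of the Fourier smoothing theorem of \cite[Section 4]{OpenAI}, to which the coordinatewise induction and the use of a weighted Gram matrix should be credited. We include a short proof for our setting; its one-step estimate is an inequality of Powers--St{\o}rmer type.

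\begin{lemma}\label{smooth}
Let $b\in\mathbb N$, $\theta=b^{-1/4}$ and $|V|=m$. Let $Y_w\succeq0$ for each $w\in\{\pm1\}^{V\times[b]}$. For $\iota\in[b]^V$, put $w^\iota=(w_{v,\iota(v)})_{v\in V}$. Then there are block matrices $Z^\iota=(Z^\iota_{I,J})_{I,J\subset V}\succeq0$ such that, for uniform $w$ and $\iota$,
\begin{equation}\label{sos}
\E_w[Y_w\mid w^\iota=z]=\sum_{I,J\subset V}\theta^{|I|+|J|}z^Iz^JZ^\iota_{I,J},\qquad z\in\{\pm1\}^V,
\end{equation}
and $\E_\iota\fro{Z^\iota}^2\le2^m\,\E_w\fro{Y_w}^2$.
\end{lemma}

\begin{proof}
First let $m=1$. Put $B_0=\E Y_w$ and $B_i=\E[w_iY_w]$ for $i\in[b]$. Then $\E[Y_w\mid w_i=z]=B_0+zB_i\succeq0$ for $z=\pm1$. Write the positive square root of this matrix as $P_i+zQ_i$, so that
\[
P_i^2+Q_i^2=B_0,\qquad P_iQ_i+Q_iP_i=B_i,\qquad P_i\pm Q_i\succeq0.
\]
If $e$ is a unit eigenvector of $Q_i$ with eigenvalue $\lambda$, then $|\langle B_ie,e\rangle|=2|\lambda|\langle P_ie,e\rangle\ge2\lambda^2$. Summing squares over an eigenbasis gives $\fro{Q_i^2}\le\fro{B_i}$.

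Let $U_i=[\,P_i\ \ \theta^{-1}Q_i\,]$ and $Z^i=U_i^{\mathsf T}U_i$. Then \eqref{sos} holds, and
\[
\fro{Z^i}=\fro{U_iU_i^{\mathsf T}}=\fro{B_0+(\sqrt b-1)Q_i^2}\le\fro{B_0}+\sqrt b\,\fro{B_i}.
\]
By Bessel's inequality,
\[
\frac1b\sum_{i=1}^b\fro{Z^i}^2\le2\sum_{i=0}^b\fro{B_i}^2\le2\,\E\fro{Y_w}^2.
\]

For $m>1$, fix $v\in V$ and let $w_v=(w_{v,i})_{i\in[b]}$. For each value of $w_v$, the induction hypothesis on $V\setminus\{v\}$ gives matrices $Z^{\iota'}(w_v)\succeq0$. For each $\iota'$, apply the case $m=1$ to the function $w_v\mapsto Z^{\iota'}(w_v)$, and call the resulting matrices $Z^{(\iota',i)}$. The identity for $V\setminus\{v\}$ is linear in $Z^{\iota'}(w_v)$, so averaging it over $w_v$ given $w_{v,i}=z_v$ yields \eqref{sos}. The norm bound gains one more factor of $2$.
\end{proof}

\subsection{Some results on random parity constraints}
We use the Gilbert--Varshamov argument in the following form.

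\begin{lemma}\label{code}
For each $k\in\mathbb N$ there are a subspace $\cC\subset\mathbb F_2^k$, whose nonzero elements have weight greater than $k/10$, and a function $\varphi:\{\pm1\}^k\to[0,1]$ such that:
\begin{itemize}
\item[(a)] $\varphi(y)$ is a linear combination of the characters $y^c$, $c\in\cC$;
\item[(b)] $|\varphi(y)-\varphi(y')|\le d_H(y,y')/k$;
\item[(c)] $\varphi(1,\dots,1)=0$, and the mean $\bar\varphi$ of $\varphi$ is at least $1/250$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $\cC$ maximal subject to the weight condition. By maximality, the Hamming balls of radius $k/10$ around $\cC$ cover $\mathbb F_2^k$. Each has at most $2^{0.47k}$ points, since the binary entropy of $1/10$ is less than $0.47$. So the group $G=\{y:y^c=1\text{ for all }c\in\cC\}$ has $2^k/|\cC|\le2^{0.47k}$ elements.

Put $\varphi(y)=d_H(y,G)/k$. It is invariant under $G$, which gives (a), and (b) is clear. The proportion of $y$ with $\varphi(y)\le1/10$ is at most $2^{-0.06k}<0.96$, which gives (c).
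\end{proof}

From now on we fix
\[
\eta=2^{-244},\qquad V=[k]\times[s]\times[\tau],\qquad m=|V|=ks\tau,
\]
where $s,\tau\in\mathbb N$. For $u\in[\tau]^{k\times s}$, $\sigma\in\{\pm1\}^{k\times s}$ and $z\in\{\pm1\}^V$, define the parity vector
\[
\beta_{u,\sigma}(z):=\Big(\prod_{l=1}^s\sigma_{jl}\,z_{(j,l,u_{jl})}\Big)_{j\in[k]}\in\{\pm1\}^k.
\]
The next construction is that of Grigoriev \cite{Grigoriev} and Schoenebeck \cite{Schoenebeck}, which Tulsiani \cite{Tulsiani} applied to constraints given by codes. We prove it in the range needed here, where $n$ is exponential in $ks$.

\begin{lemma}\label{pseudo}
Let $n\le2^{ks}$, $\tau\ge2/\eta$ and $d=\eta m/80$. Let $u^1,\dots,u^n$ be independent and uniform in $[\tau]^{k\times s}$. With probability at least $14/15$, the following holds. For all $\sigma^1,\dots,\sigma^n\in\{\pm1\}^{k\times s}$ and $y^1,\dots,y^n\in\{\pm1\}^k$, there is a linear functional $\cL$ on the real functions of $z\in\{\pm1\}^V$ such that:
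\begin{itemize}
\item[(a)] $\cL(1)=1$, and $|\cL(z^I)|\le1$ for all $I\subset V$;
\item[(b)] the matrix $\big(\cL(z^Iz^J)\big)_{|I|,|J|\le d}$ is positive semidefinite;
\item[(c)] $\cL(\varphi\circ\beta_{u^i,\sigma^i})=\varphi(y^i)$ for all $i\in[n]$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\bc=(c_1,\dots,c_n)\in\cC^n$, let $|\bc|$ be the number of nonzero $c_i$. Define a sign $\chi(\bc)$ and a set $I(\bc)\subset V$ by
\[
\prod_{i=1}^n(y^i)^{c_i}\,\beta_{u^i,\sigma^i}(z)^{c_i}=\chi(\bc)\,z^{I(\bc)}.
\]
Then $\chi(\bc+\bc')=\chi(\bc)\chi(\bc')$ and $I(\bc+\bc')=I(\bc)\triangle I(\bc')$. The set $I(\bc)$ does not depend on the $\sigma^i$ or the $y^i$. We claim that, with probability at least $14/15$,
\begin{equation}\label{expansion}
|I(\bc)|\ge\frac{ks}{20}|\bc|\qquad\text{whenever }|\bc|\le\eta\tau.
\end{equation}

Fix $\bc$ with $1\le t=|\bc|\le\eta\tau$. The product above involves $W\ge tks/10$ independently drawn indices $(j,l,u^i_{jl})$, one for each $(i,j,l)$ with $j\in c_i$. Reveal them one at a time. Each repeats an earlier one with conditional probability at most $t/\tau\le\eta$. So the probability of at least $W/4$ repeats is at most
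\[
2^W\eta^{W/4}=2^{-60W}\le2^{-6tks}.
\]
If there are fewer repeats, then at least $W/2$ indices occur exactly once, and $|I(\bc)|\ge tks/20$. There are at most $(n2^k)^t\le2^{2tks}$ choices of $\bc$ with $|\bc|=t$. Since $\sum_{t\ge1}2^{-4t}=1/15$, the claim follows.

Assume \eqref{expansion}, and call $\bc$ \emph{short} if $|\bc|\le\eta\tau/2$. By \eqref{expansion}, distinct short vectors have distinct sets $I(\bc)$. Define $\cL(z^{I(\bc)})=\chi(\bc)$ for short $\bc$, and let $\cL$ vanish on all other monomials. Then (a) holds. Vectors with $|\bc|\le1$ are short, so $\cL(\beta_{u^i,\sigma^i}^{\,c})=(y^i)^c$ for all $c\in\cC$. With Lemma \ref{code}(a), this gives (c).

For sets of size at most $d$, write $I\sim J$ if $I\triangle J=I(\bc)$ for some short $\bc$. Suppose also that $J\triangle J'=I(\bc')$, with $\bc'$ short and $|J'|\le d$. Then $|\bc+\bc'|\le\eta\tau$ and $|I(\bc+\bc')|=|I\triangle J'|\le2d$. By \eqref{expansion}, $|\bc+\bc'|\le40d/(ks)=\eta\tau/2$, so $\bc+\bc'$ is short. Thus $\sim$ is an equivalence relation, and within the class of $I_0$,
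\[
\cL(z^Iz^J)=\cL(z^Iz^{I_0})\,\cL(z^Jz^{I_0}).
\]
Entries between different classes vanish. The matrix in (b) is therefore a direct sum of matrices of the form $vv^{\mathsf T}$.
\end{proof}

\section{Proof of upper bound in Theorem \ref{main}}\label{upper}
In this section we construct $R_k\in\cD_{k,4}$ such that $R_k\le S_k$ and
\begin{equation}\label{upperbd}
\sup_{\mu\in\cP_q}\big(\E R_k^2(\mu,\mu_n)\big)^{1/2}\le C_q\frac{\min\{k,\log n\}}{\log n}.
\end{equation}
Let $A_0$ be the closed unit ball of $\cH$, and let $A_j=\{2^{j-1}<\|x\|\le2^j\}$ for $j\ge1$. For $\mu,\nu\in\cP_2(\cH)$, put
\[
\Delta_j(\mu,\nu)=\Big\|\int_{A_j}\Phi(2^{-j}x)\,d(\mu-\nu)(x)\Big\|,\qquad\Delta=\sum_{j\ge0}4^j\Delta_j.
\]
For measures on the unit ball, $\Delta$ is the maximum mean discrepancy \cite{Gretton} with kernel $(2-\langle x,y\rangle)^{-1}$. Every $\mu\in\cQ$ satisfies
\begin{equation}\label{shellsum}
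\sum_j4^j\mu(A_j)\le1+4\int\|x\|^2\,d\mu\le9,
\end{equation}
so $\Delta\le18$ on $\cQ^2$. The main step is the following comparison, which is proved in Part I and applied in Part II. It is a dimension-free relative of the comparison between moments and the Wasserstein distance on an interval \cite{KV}.

\begin{proposition}\label{compare}
For all $k\in\mathbb N$ and $\mu,\nu\in\cQ$,
\[
PRW_k(\mu,\nu)\le D_k(\mu,\nu):=\frac{150\,k}{\log\big(200/\Delta(\mu,\nu)\big)},
\]
where $D_k=0$ if $\Delta=0$.
\end{proposition}

\subsection{Part I: Proof of Proposition \ref{compare}}
\begin{proof}
Fix $L\ge k$ and a $k$-dimensional subspace $E$, which we identify with $\R^k$. Write $W_E(\mu,\nu)=W_2((P_E)_\#\mu,(P_E)_\#\nu)$. We first show that, for measures on the unit ball,
\begin{equation}\label{ball}
W_E^2(\mu,\nu)\le\frac{10k^2}{L^2}+6e^{7L}\Big\|\int\Phi\,d(\mu-\nu)\Big\|.
\end{equation}
Let $B$ be the closed unit ball of $E$. By Kantorovich duality, $W_E^2(\mu,\nu)$ is the supremum of $\int f_1\circ P_E\,d\mu-\int f_2\circ P_E\,d\nu$ over continuous functions on $B$ with $f_1(x)-f_2(y)\le\|x-y\|^2$. Fix such a pair. After adding a constant to both, $\max f_1=0$, and then $f_2\ge-4$. Define
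\[
g(t)=\max\Big\{-4,\ \max_{x\in B}\big(f_1(x)-2\|x-t\|^2\big)\Big\}\in[-4,0],\qquad t\in E.
\]
Since $\|x-y\|^2\le2\|x-t\|^2+2\|y-t\|^2$, we have
\[
f_1(x)-2\|x-t\|^2\le g(t)\le f_2(x)+2\|x-t\|^2,\qquad x\in B,\ t\in E.
\]
Integrate against $\rho(x-t)\,dt$, with $\rho$ from Lemma \ref{kernel}. We obtain $H$ with $\|H\|\le6e^{7L}$ and
\[
f_1(x)-5k^2/L^2\le\langle H,\Phi(x)\rangle\le f_2(x)+5k^2/L^2,\qquad x\in B.
\]
The components of $H$ are tensors over $E$, so $\langle H,\Phi(P_Ex)\rangle=\langle H,\Phi(x)\rangle$ on the unit ball of $\cH$. Integrating the left inequality against $(P_E)_\#\mu$ and the right one against $(P_E)_\#\nu$ proves \eqref{ball}.

Now let $\mu,\nu\in\cQ$. Put $p_j=\mu(A_j)$ and $p_j'=\nu(A_j)$. When these are positive, let $\bar\mu_j,\bar\nu_j$ be the conditional laws on $A_j$. The constant component of $\Phi$ gives $|p_j-p'_j|\le\sqrt2\,\Delta_j$. As $\|\Phi\|\le1$, it follows that
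\[
\min\{p_j,p_j'\}\Big\|\int\Phi(2^{-j}x)\,d(\bar\mu_j-\bar\nu_j)\Big\|\le\Delta_j+|p_j-p_j'|\le(1+\sqrt2)\Delta_j.
\]
For each $j$, couple mass $\min\{p_j,p_j'\}$ of $\bar\mu_j$ and $\bar\nu_j$ using \eqref{ball}, rescaled by $2^j$. Couple the remaining mass arbitrarily. By $\|x-y\|^2\le2\|x\|^2+2\|y\|^2$, the remainder costs at most $2\sum_j4^j|p_j-p_j'|\le2\sqrt2\,\Delta$. With \eqref{shellsum}, and taking the supremum over $E$, we get
\begin{equation}\label{allL}
PRW_k^2(\mu,\nu)\le\frac{90k^2}{L^2}+\big(6(1+\sqrt2)e^{7L}+2\sqrt2\big)\Delta\le\frac{90k^2}{L^2}+15e^{7L}\Delta.
\end{equation}

If $\Delta=0$, let $L\to\infty$. Otherwise put $\Lambda=\log(200/\Delta)$. If $\Lambda\le50k$, then $D_k\ge3>2\sqrt2\ge PRW_k$. If $\Lambda>50k$, then \eqref{allL} with $L=\Lambda/10$ gives
\[
PRW_k^2(\mu,\nu)\le\frac{9000k^2}{\Lambda^2}+3000e^{-0.3\Lambda}\le\frac{12000k^2}{\Lambda^2}\le D_k^2(\mu,\nu),
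\]
because $e^{-0.3\Lambda}\le\Lambda^{-2}$ for $\Lambda\ge50$.
\end{proof}

\subsection{Part II: Proof of (\ref{upperbd})}\label{partII}
\begin{proof}
For $\epsilon>0$, let $\mathcal K_\epsilon$ be the convex hull of
\[
\{(\mu,\nu)\in\cP_2(\cH)^2:S_k(\mu,\nu)\le\epsilon\}\ \cup\ \{(\mu,\nu)\in\cQ^2:D_k(\mu,\nu)\le\epsilon\},
\]
and define
\[
R_k(\mu,\nu):=\inf\{\epsilon>0:(\mu,\nu)\in\mathcal K_\epsilon\}.
\]
Then $R_k\le S_k$ everywhere, and $R_k\le D_k$ on $\cQ^2$. The function $PRW_k^2$ is jointly convex, being a supremum of optimal transport costs. By Proposition \ref{compare}, $PRW_k\le\epsilon$ on $\mathcal K_\epsilon$. Hence $R_k\ge PRW_k$.

\emph{Size of the lift.} Let $|\cX|=N$, and let $K_1,K_2$ be the intersections of the two sets above with $\cP(\cX)^2$. Both are compact. We use standard semidefinite representations (see \cite{BTN}), placing all constraints in one block diagonal matrix.
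\begin{itemize}
\item The supremum defining $S_k^2$ is the sum of the $k$ largest eigenvalues of $\Sigma_\pi=\sum_{x,y}\pi_{xy}(x-y)\otimes(x-y)$. So $(\mu,\nu)\in K_1$ exactly when there are a coupling $\pi$, a number $t\ge0$, and an operator $Z\succeq0$ on the span of $\cX$ with
\[
Z+t\,\mathrm{Id}-\Sigma_\pi\succeq0,\qquad kt+\Tr Z\le\epsilon^2.
\]
This is a lift of size at most $N^2+2N+2$.
\item The condition $D_k\le\epsilon$ reads $\sum_j4^j\Delta_j\le200e^{-150k/\epsilon}$. If $A_j$ contains $N_j\ge1$ points of $\cX$, then $\Delta_j$ is the Euclidean norm of a vector $v_j\in\R^{N_j}$ that depends linearly on $\mu-\nu$. The inequality $\|v_j\|\le t_j$ is a semidefinite constraint of size $N_j+1$. Adding the $2N$ nonnegative weights, two moment constraints and the bound on $\sum_j4^jt_j$ gives a lift of $K_2$ of size at most $4N+3$.
\end{itemize}
A pair of measures on $\cX$ can only be a mixture of pairs on $\cX$. By compactness, it follows that $\{R_k\le\epsilon\}\cap\cP(\cX)^2=\mathrm{conv}(K_1\cup K_2)$. If $K_2$ is empty, this set is $K_1$. Otherwise write $K_i=\{\mathcal A_iX+a_i:X\succeq0,\ \mathcal B_iX=b_i\}$, with $\mathcal A_i,\mathcal B_i$ linear. The convex hull equals
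\[
\Big\{\sum_{i=1}^2(\mathcal A_iX_i+t_ia_i):X_i\succeq0,\ \mathcal B_iX_i=t_ib_i,\ t_i\ge0,\ t_1+t_2=1\Big\},
\]
since $t_i=0$ forces $\mathcal A_iX_i=0$ when $K_i$ is nonempty and bounded. The total size is at most $N^2+6N+7\le(2N)^4$. Thus $R_k\in\cD_{k,4}$.

\emph{The rate.} Fix $\mu\in\cP_q$. Put $\kappa=(q-2)/(2q)$ and $\xi=|\int\|x\|^2\,d(\mu_n-\mu)|$. If $f$ is a Hilbert-valued function with $\|f\|\le\mathbf 1_{A_j}$, and $p_j=\mu(A_j)$, then
\[
\E\Big\|\int f\,d(\mu_n-\mu)\Big\|\le\min\big\{2p_j,\sqrt{p_j/n}\big\}\le2p_j^{1-\kappa}n^{-\kappa}.
\]
Apply this to the restrictions of $\Phi(2^{-j}x)$ and $4^{-j}\|x\|^2$ to $A_j$. Since $p_j\le2^{-(j-1)q}$ and $q(1-\kappa)>2$, summing with weights $4^j$ gives
\[
\E\Delta(\mu,\mu_n)+\E\xi\le C_qn^{-\kappa}.
\]
By Markov's inequality, the event $\Omega=\{\Delta(\mu,\mu_n)\le n^{-\kappa/2},\ \xi\le1\}$ fails with probability at most $C_qn^{-\kappa/2}$. On $\Omega$ we have $\mu_n\in\cQ$, so $R_k\le D_k\le300k/(\kappa\log n)$. In all cases,
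\[
R_k^2(\mu,\mu_n)\le W_2^2(\mu,\mu_n)\le2+2\int\|x\|^2\,d\mu_n\le4+2\xi.
\]
Therefore $\E R_k^2(\mu,\mu_n)\le4$, and also
\[
\E R_k^2(\mu,\mu_n)\le\Big(\frac{300k}{\kappa\log n}\Big)^2+4\,\mathbb P(\Omega^c)+2\,\E\xi\le\frac{C_qk^2}{\log^2n}.
\]
The first bound gives \eqref{upperbd} for $k\ge\log n$, and the second for $k<\log n$.
\end{proof}

\begin{remark}\label{metric}
The function $t\mapsto1/\log(200/t)$ is increasing and concave on $[0,18]$, and vanishes at $0$. So $D_k$ inherits the triangle inequality from $\Delta$, and it separates measures by Proposition \ref{compare}. For measures on the unit ball, $\min\{D_k,2\}$ is therefore a metric that dominates $PRW_k$. By the argument above, it has lifts of size $O(N)$ and attains the rate \eqref{upperbd}. It can be evaluated from the Gram matrix of the $N$ points in $O(N^2)$ operations.
\end{remark}

\section{Proof of lower bound in Theorem \ref{main}}\label{lower}
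In this section we show that every $D\in\cD_{k,a}$ admits a finitely supported $\mu$ on the unit sphere with
\begin{equation}\label{lowerbd}
\big(\E D^2(\mu,\mu_n)\big)^{1/2}\ge\frac{c}{\sqrt{a\log a}}\cdot\frac{\min\{k,\log n\}}{\log n}.
\end{equation}
Fix a universal integer $b$ with $b^{\eta/320}\ge8$. For $\theta=b^{-1/4}$ and $d=\eta m/80$, this means that
\begin{equation}\label{theta}
\theta^{d}\le8^{-m}.
\end{equation}
We deduce \eqref{lowerbd} from a statement about a single convex set.

\begin{proposition}\label{oneset}
Let $k,s,\tau,n\in\mathbb N$ satisfy $n\le2^{ks}$ and $\tau\ge2/\eta$. There is a set $\cX\subset\cH$ of $(2b\tau)^{ks}$ unit vectors with the following property. Suppose that $K\subset\cP(\cX)^2$ has a semidefinite lift of size $M\le2^{ks\tau}$, and that
\begin{equation}\label{sound}
PRW_k(\mu,\nu)\le\frac{1}{s\sqrt{125b\tau}}\qquad\text{for all }(\mu,\nu)\in K.
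\end{equation}
Then $\mathbb P\big((\mu,\mu_n)\in K\big)<1/2$ for some $\mu\in\cP(\cX)$.
\end{proposition}

\subsection{Part I: Proof of Proposition \ref{oneset}}
\begin{proof}
\emph{The points.} Choose orthonormal vectors $e_{v,i}\in\cH$, indexed by $V\times[b]$. Let $\cX$ consist of the unit vectors
\[
x(u,\sigma,h)=\frac1{\sqrt{ks}}\sum_{j=1}^k\sum_{l=1}^s\sigma_{jl}\,e_{(j,l,u_{jl}),h_{jl}},
\]
where $u\in[\tau]^{k\times s}$, $\sigma\in\{\pm1\}^{k\times s}$ and $h\in[b]^{k\times s}$.

\emph{The potentials.} For $w\in\{\pm1\}^{V\times[b]}$, let $E_w$ be the span of the $k$ orthonormal vectors
\[
\bar w_j=\frac1{\sqrt{s\tau b}}\sum_{l\in[s],\,t\in[\tau],\,i\in[b]}w_{(j,l,t),i}\,e_{(j,l,t),i},\qquad j\in[k].
\]
For $x=x(u,\sigma,h)$ we have
\[
\langle\bar w_j,x\rangle=\frac1{s\sqrt{k\tau b}}\sum_{l=1}^s\sigma_{jl}\,w_{(j,l,u_{jl}),h_{jl}}.
\]
Let $\gamma_w(x)\in\{\pm1\}^k$ have as its $j$-th entry the product of the $s$ signs in this sum, and put $f_w=\varphi\circ\gamma_w$. Two lists of $s$ signs with different products have sums that differ by at least $2$. So, by Lemma \ref{code}(b), all $x,x'\in\cX$ satisfy
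\[
\|P_{E_w}(x-x')\|^2\ge\frac{4\,d_H(\gamma_w(x),\gamma_w(x'))}{s^2k\tau b}\ge\frac4{s^2\tau b}\big(f_w(x)-f_w(x')\big).
\]
Integrating against couplings gives $\int f_w\,d(\mu-\nu)\le\frac14s^2\tau b\,PRW_k^2(\mu,\nu)$. By \eqref{sound}, the affine functions
\[
\ell_w(\mu,\nu):=\frac1{500}-\int f_w\,d\mu+\int f_w\,d\nu
\]
take values in $[0,2]$ on $K$.

\emph{The measures.} For $\iota\in[b]^V$, let $\mu^\iota$ be the law of $x(u,\sigma,h)$ when $u,\sigma$ are independent and uniform and $h_{jl}=\iota(j,l,u_{jl})$. Suppose, for a contradiction, that $\mathbb P((\mu^\iota,\mu^\iota_n)\in K)\ge1/2$ for every $\iota$.

Choose $\iota$ uniformly, and independently choose the pairs $(u^i,\sigma^i)$, $i\in[n]$, that generate the sample. The random point $p=(\mu^\iota,\mu_n^\iota)$ lies in $K$ with probability at least $1/2$. Under $\mu^\iota$ the vector $\gamma_w(x)$ is uniform, because $\sigma$ is. At the $i$-th sample point it equals $\beta_{u^i,\sigma^i}(w^\iota)$. Hence
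\begin{equation}\label{defF}
\ell_w(p)=F(w^\iota),\qquad F(z):=\frac1{500}-\bar\varphi+\frac1n\sum_{i=1}^n\varphi\big(\beta_{u^i,\sigma^i}(z)\big).
\end{equation}

\emph{The contradiction.} Apply Lemma \ref{factor} to obtain $A(p)$ and $Y_w$. Then apply Lemma \ref{smooth} to $(Y_w)$ to obtain $Z^\iota$, with $\E\fro{Z^\iota}^2\le4\cdot2^m$. By Markov's inequality, each of the bounds
\begin{equation}\label{good}
\fro{A(p)}\le8(M+1),\qquad\fro{Z^\iota}^2\le32\cdot2^m
\end{equation}
fails with probability at most $1/8$. Since $\frac12+\frac18+\frac18+\frac1{15}<1$, we can fix an outcome for which $p\in K$, both bounds in \eqref{good} hold, and the conclusion of Lemma \ref{pseudo} holds. Let $\cL$ be the functional from that lemma with all $y^i=(1,\dots,1)$. By Lemma \ref{code}(c),
\begin{equation}\label{negative}
\cL(F)=\frac1{500}-\bar\varphi\le-\frac1{500}.
\end{equation}

On the other hand, average the identity $F(w^\iota)=\Tr(A(p)Y_w)$ over all $w$ with $w^\iota=z$. By \eqref{sos},
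\[
F(z)=\sum_{I,J\subset V}\theta^{|I|+|J|}G_{I,J}\,z^Iz^J,\qquad G_{I,J}:=\Tr\big(A(p)Z^\iota_{I,J}\big).
\]
The scalar matrix $G$ is positive semidefinite, because $\sum_{I,J}t_It_JZ^\iota_{I,J}\succeq0$ for all real $(t_I)$. By the Cauchy--Schwarz inequality and \eqref{good},
\[
\sum_{I,J}|G_{I,J}|\le2^m\fro{A(p)}\fro{Z^\iota}\le46(M+1)2^{3m/2}.
\]
Apply $\cL$ to the expansion of $F$. The terms with $|I|,|J|\le d$ have a nonnegative sum: by Lemma \ref{pseudo}(b), it is the trace of a product of two positive semidefinite matrices. Every other term has absolute value at most $\theta^d|G_{I,J}|$, by Lemma \ref{pseudo}(a). With \eqref{theta}, this gives
\[
\cL(F)\ge-46(M+1)2^{-3m/2}.
\]
Comparing with \eqref{negative}, we find $M+1\ge2^{3m/2}/23000$. As $m\ge2/\eta$, this contradicts $M\le2^m$.
\end{proof}

\subsection{Part II: Proof of (\ref{lowerbd})}\label{lowerII}
\begin{proof}
Let $D\in\cD_{k,a}$. Put $\widetilde k=\min\{k,\lfloor\log_2n\rfloor\}$ and $s=\lceil(\log_2n)/\widetilde k\rceil$. Then
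\begin{equation}\label{params}
\log_2n\le\widetilde ks\le2\log_2n,\qquad\frac1s\ge\frac{\min\{k,\log n\}}{6\log n}.
\end{equation}
Let $\tau=\lceil Ca\log a\rceil$, with the universal constant $C$ so large that $\tau\ge2/\eta$ and $\tau\ge a\log_2(4b\tau)$ for all $a\ge4$. Take $\cX$ from Proposition \ref{oneset}, with $\widetilde k$ in place of $k$, and set
\[
\epsilon=\frac1{s\sqrt{125b\tau}},\qquad K=\{(\mu,\nu)\in\cP(\cX)^2:D(\mu,\nu)\le\epsilon\}.
\]
The set $K$ has a lift of size at most $(2|\cX|)^a\le(4b\tau)^{a\widetilde ks}\le2^{\widetilde ks\tau}$. It satisfies \eqref{sound}, because $PRW_{\widetilde k}\le PRW_k\le D$. Hence some $\mu\in\cP(\cX)\subset\cP_q$ has $D(\mu,\mu_n)>\epsilon$ with probability greater than $1/2$. So $(\E D^2(\mu,\mu_n))^{1/2}\ge\epsilon/\sqrt2$, and \eqref{lowerbd} follows from \eqref{params}.
\end{proof}

\section{Possible Refinements}\label{refine}
Proposition \ref{oneset} also applies to programs of superpolynomial size.

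\begin{remark}
Let $k\in\mathbb N$ and $M\ge n\ge3$. There is a set $\cX$ of at most $(2\log M/\log n)^{C\log n}$ unit vectors with the following property. If $D\ge PRW_k$ on $\cP(\cX)^2$, and its sublevel sets there have semidefinite lifts of size at most $M$, then
\[
\sup_{\mu\in\cP(\cX)}\big(\E D^2(\mu,\mu_n)\big)^{1/2}\ge\frac{c\min\{k,\log n\}}{\sqrt{\log n\,\log M}}.
\]
In particular, for fixed $\delta>0$ and large $n$, an error of $n^{-\delta}$ requires size at least $\exp(cn^{2\delta}/\log n)$ on a set of $n^{O(\log n)}$ points.
\end{remark}
\begin{proof}
Repeat Section \ref{lowerII} with $\tau=\lceil2\log M/(\eta\log n)\rceil$. By \eqref{params}, $2^{\widetilde ks\tau}\ge n^\tau\ge M$ and $|\cX|\le(2b\tau)^{2\log_2n}$.
\end{proof}

In applications both measures are often empirical.

\begin{remark}
Theorem \ref{main} remains true with $D(\mu_n',\mu_n)$ in place of $D(\mu,\mu_n)$, where $\mu_n'$ is an independent copy of $\mu_n$.
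\end{remark}
\begin{proof}
For the upper bound, use $\Delta(\mu_n',\mu_n)\le\Delta(\mu,\mu_n')+\Delta(\mu,\mu_n)$ and intersect the events $\Omega$ of the two samples. For the lower bound, choose $\widetilde k$ and $s$ with $2n$ in place of $n$, and let $p$ be the pair of the two empirical measures of $\mu^\iota$. In \eqref{defF}, $\bar\varphi$ is then replaced by the average of $\varphi(\beta_{u^i,\sigma^i}(z))$ over the new sample. Apply Lemma \ref{pseudo} to all $2n$ points, taking $y^i$ to be a maximizer of $\varphi$ for the new ones. Then $\cL(F)=\frac1{500}-\max\varphi\le-\frac1{500}$, and the rest of the proof is unchanged.
\end{proof}

Finally, fix $\alpha>1$ and $r>0$. Let $\cP_{\alpha,q,r}$ consist of those $\mu\in\cP_q$ for which the $j$-th largest eigenvalue of $\int x\otimes x\,d\mu$ is at most $rj^{-\alpha}$ for all $j$. On this class, \cite[Section 5]{Vasan} bounds the rate of $S_k$ by a constant times $\sqrt k\,(\log\log n/\log n)^{\alpha/2}$. Here too, every relaxation of polynomial size has a logarithmic lower bound. We do not prove a matching upper bound in this case.

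\begin{remark}
For $a\ge4$, $n\ge3$ and every $D\in\cD_{k,a}$,
\[
\sup_{\mu\in\cP_{\alpha,q,r}}\big(\E D^2(\mu,\mu_n)\big)^{1/2}\ge c_{a,\alpha,r}\,\frac{\min\{k,\log n\}}{(\log n)^{(\alpha+1)/2}},
\]
where $c_{a,\alpha,r}>0$ depends only on $a,\alpha,r$.
\end{remark}
\begin{proof}
Use the parameters of Section \ref{lowerII}, so that $m=\widetilde ks\tau\le2\tau\log_2n$. For every $\iota$, the operator $\int x\otimes x\,d\mu^\iota$ is $1/m$ times a projection of rank $m$. Dilating $\cX$ by $t=(\min\{1,r\}\,m^{1-\alpha})^{1/2}$ therefore moves every $\mu^\iota$ into $\cP_{\alpha,q,r}$, and it multiplies $PRW_k$ by $t$. The measure found in Proposition \ref{oneset} is one of the $\mu^\iota$, so the same argument gives the lower bound $t\epsilon/\sqrt2$.
\end{proof}

\end{document}
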